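\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,bbm,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\Pr{\mathrm{P}}
\def\var{\mathrm{var}}
\def\ii{\mathrm{i}}
\def\cd{\stackrel{d}{\to}}
\def\cp{\stackrel{p}{\to}}
\def\mR{\mathbb{R}}
\def\mS{\mathbb{S}}
\def\ind{\mathbbm{1}}
\def\s{{\bm s}}
\def\bu{{\bm u}}
\def\Q{{\bf Q}}

\title{A short proof of asymptotic independence\\ for high dimensional L-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of the $k$ largest squared sample correlations can be used to test whether $p$ variables are mutually independent. For $n$ Gaussian observations and $\log p=o(n^{1/2})$, \cite{ZM26} show that this statistic, with $k$ a fixed fraction of the number of pairs, is asymptotically normal and asymptotically independent of the largest correlations. We give a short, self-contained proof of their theorem under the same assumptions. An elementary inequality on the sphere shows that a sum of functions of the squared correlations has nearly the characteristic function it would have if they were independent. The normal limit, the extreme value limit and their independence then come from a single calculation. A variant of the argument recovers their extreme value theorem for non-Gaussian data.
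\end{abstract}

\section{Introduction}

Many tests of mutual independence in high dimensions are built from the pairwise sample correlations, and they fall into three groups. \emph{Sum-type tests} add up the squared correlations and have normal limits \citep{Sch05}. \emph{Max-type tests} keep only the largest ones and have limits of Gumbel or Poisson type \citep{Jia04,CJ11,CJ12,SZ14,HMY21}. \emph{Adaptive tests} combine the two, and are calibrated by proving that the two parts are asymptotically independent \citep{LX15,FJLX22}. The $L$-tests of \cite{ZM26} belong to the third group. The main theorem of that paper, its Theorem 4, gives the joint null limit of the largest squared correlations and the sum of a fixed upper fraction of them.

For independent variables, the asymptotic independence of sums and maxima is classical \citep{CT78}. For correlations, the established approach has three stages. The sum is treated by a martingale central limit theorem and the extremes by Poisson approximation. The two are then separated by inclusion--exclusion, after deleting from the sum every term that meets a given finite set of exceedances. \cite{ZM26} follow \cite{FJLX22} along this route, and \cite{HK23} use it for sample covariances. \cite{JP25a} prove a related independence theorem for tests of uniformity on the sphere. The most economical version of the third stage that we know is the general criterion of \cite{Shi26}. It takes the limit law of the sum as an input, and requires estimates for simultaneous exceedances of every fixed order.

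This paper replaces the three stages by one. Write $W_{ij}$ for $n$ times the squared sample correlation of variables $i$ and $j$, and $p^*=p(p-1)/2$. For independent Gaussian variables we prove that
\begin{align}\label{key}
\E\exp\Big\{\ii\sum_{i<j}h(W_{ij})\Big\}=\exp\big\{p^*\E(e^{\ii h(W_{12})}-1)\big\}+O(n^{-1/2}+p^{-1})
\end{align}
for any real function $h$ such that $h(W_{12})$ has mean and second moment $O(1/p^*)$. The proof differentiates the characteristic function once and conditions on all but two of the variables. The right side of \eqref{key} involves only one Beta variable. Taking $h$ to be a small centered term plus indicators of rare events gives the whole joint limit. Finally, a deterministic inequality reduces the $L$-statistic to a sum of this form. We use no martingale limit theorem, Poisson approximation theorem or inclusion--exclusion, and no moment beyond the third.

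Several ideas are borrowed. Deriving a differential equation for a characteristic function is the method of \cite{Tik80}, which goes back to \cite{Ste72}; \cite{CK11} apply it to compound Poisson limits. \cite{BP14} treat normal and Poisson limits together by Stein's method, for functionals of Poisson processes. The spherical representation and the pairwise independence of Gaussian sample correlations are well known \citep{CJ12,Han26}. \cite{JP25b} show that inner products on a high-dimensional sphere behave like an independent sample for the Kolmogorov--Smirnov statistic. Our inequality on the sphere combines positive definiteness, as in \cite{Scho42}, with the variance bound of \cite{BD00}, and is analogous to the mixing inequality of \cite{Gow08} for quasirandom groups. The linear approximation of the $L$-statistic is the usual one for trimmed sums \citep{Sti73} and is also the one used by \cite{ZM26}; we only shorten the estimate of its error.

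Section 2 states the results and Section 3 gives concluding comments. All proofs are in the Appendix.

\section{L-tests}

We observe ${\bf X}_k={\bm\mu}+{\bf\Sigma}^{1/2}{\bf Z}_k\in\mR^p$, $1\le k\le n$, where the entries $Z_{ki}$ of the vectors ${\bf Z}_k$ are i.i.d. with mean zero and variance one. We work throughout under the null hypothesis $H_0$ of mutual independence, so that ${\bf\Sigma}$ is diagonal, with positive diagonal entries. Let $\hat\rho_{ij}$ be Pearson's sample correlation of variables $i$ and $j$. It is unaffected by location and scale, so we may take ${\bf X}_k={\bf Z}_k$. Arrange the $p^*$ variables $W_{ij}=n\hat\rho_{ij}^2$, $i<j$, as $W_{[1]}\ge\cdots\ge W_{[p^*]}$. The $L$-statistic with parameter $k$ is
\[
T_k=W_{[1]}+\cdots+W_{[k]}.
\]
The three theorems below are Theorems 1, 3 and 4 of \cite{ZM26}, where $W_{[s]}$ is written $n\hat\rho^2_{(p^*+1-s)}$.

\subsection{Fixed parameter}

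Put $b_p=4\log p-\log\log p$, $\lambda(x)=(8\pi)^{-1/2}e^{-x/2}$ and $\Lambda(x)=e^{-\lambda(x)}$. For $s\ge1$, $l\ge2$ and $x_1\ge\cdots\ge x_l$, define
\[
H_s(x)=\Lambda(x)\sum_{i=0}^{s-1}\frac{\lambda(x)^i}{i!},\qquad
H(x_1,\ldots,x_l)=\Lambda(x_l)\sum_{l_2,\ldots,l_l}\ \prod_{i=2}^l\frac{\{\lambda(x_i)-\lambda(x_{i-1})\}^{l_i}}{l_i!}.
\]
The last sum is over nonnegative integers with $l_2+\cdots+l_s\le s-1$ for $2\le s\le l$.

\begin{theorem}\label{fixed}
Suppose $\E\exp(t_0|Z_{11}|^a)<\infty$ for some $t_0>0$ and $0<a\le2$. Let $p=p(n)\to\infty$ with $\log p=o(n^{a/(4+a)})$. Then, for fixed $s\ge1$, $l\ge2$, $x\in\mR$ and $x_1\ge\cdots\ge x_l$,
\[
\Pr(W_{[s]}-b_p\le x)\to H_s(x),\qquad
\Pr\Big(\bigcap_{s=1}^l\{W_{[s]}-b_p\le x_s\}\Big)\to H(x_1,\ldots,x_l).
\]
\end{theorem}

\subsection{Diverging parameter}

Now let the data be Gaussian and fix $\gamma\in(0,1]$. Let $v_{\gamma,n}$ and $v_\gamma$ be the $(1-\gamma)$-quantiles of $W_{12}$ and $\chi^2_1$, both zero when $\gamma=1$. Set
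\[
\mu_{\gamma,n,p}=p^*\{\E(W_{12}-v_{\gamma,n})_++\gamma v_{\gamma,n}\},\qquad
\sigma_\gamma^2=\var\{(\chi^2_1-v_\gamma)_+\},\qquad
L_\gamma=\frac{T_{\lceil\gamma p^*\rceil}-\mu_{\gamma,n,p}}{\sqrt{p^*\sigma_\gamma^2}}.
\]
These are the constants of \cite{ZM26}. Their expanded formula for $\sigma_\gamma^2$ follows from the identities $\E\{\chi^2_1\ind(\chi^2_1>v)\}=\Pr(\chi^2_3>v)$ and $\E\{(\chi^2_1)^2\ind(\chi^2_1>v)\}=3\Pr(\chi^2_5>v)$.

\begin{theorem}\label{diverging}
If $Z_{11}\sim N(0,1)$ and $\gamma\in(0,1]$, then $L_\gamma\cd N(0,1)$ as $\min(n,p)\to\infty$.
\end{theorem}

\subsection{Adaptive procedures}

The main theorem is the basis for combining the two kinds of test. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{main}
Suppose $Z_{11}\sim N(0,1)$ and $\gamma\in(0,1]$. Let $p=p(n)\to\infty$ with $\log p=o(n^{1/2})$. Then

\noindent(i) for fixed $s\ge1$ and $x,y\in\mR$,
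\[
\Pr(W_{[s]}-b_p\le x,\ L_\gamma\le y)\to H_s(x)\Phi(y);
\]
(ii) for fixed $l\ge2$, $x_1\ge\cdots\ge x_l$ and $y\in\mR$,
\[
\Pr\Big(\bigcap_{s=1}^l\{W_{[s]}-b_p\le x_s\},\ L_\gamma\le y\Big)\to H(x_1,\ldots,x_l)\Phi(y).
\]
\end{theorem}

\begin{remark}
Our proof of Theorem \ref{main} does not use Theorem \ref{fixed}, which for Gaussian data covers only $\log p=o(n^{1/3})$. The condition $\log p=o(n^{1/2})$ enters once, to evaluate the tail of $W_{12}$ at $b_p+x$.
\end{remark}

\section{Conclusion}

For Gaussian data, \eqref{key} reduces the null limit theory of the $L$-tests to a calculation with one sample correlation. It requires no smoothness of $h$ and no relation between $n$ and $p$, so it is also available for other sums and counts formed from the squared correlations. Its proof relies on rotational invariance. Extending Theorems \ref{diverging} and \ref{main} to non-Gaussian entries would need a substitute for Lemma \ref{one}(i) and Lemma \ref{mixing}, and we do not attempt this.

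\section{Appendix}

Sections \ref{tools} and \ref{proofmain} contain the complete proof of the main theorem. Section \ref{prooffixed} is a supplement on non-Gaussian data. For a complex random variable $Y$ we write $\|Y\|_r=(\E|Y|^r)^{1/r}$ and $\var(Y)=\E|Y-\E Y|^2$.

\subsection{Technical tools}\label{tools}

Let the data be Gaussian, with $n\ge8$ and $p\ge3$. After centering, the columns $(Z_{1i},\ldots,Z_{ni})^\top$ are independent standard Gaussian vectors in the hyperplane orthogonal to $(1,\ldots,1)^\top$. Identifying this hyperplane with $\mR^{n-1}$ and normalizing, we obtain
\[
W_{ij}=n(\s_i^\top\s_j)^2,\qquad \s_1,\ldots,\s_p\ \text{i.i.d. uniform on }\mS^{n-2}.
\]
We abbreviate $W_{12}$ to $W$.

\begin{lemma}\label{one}
(i) $W_{ij}$ is independent of $\{\s_k:k\ne j\}$, and also of $\{\s_k:k\ne i\}$. In particular, the $W_{ij}$, $i<j$, are pairwise independent.

\noindent(ii) As $n\to\infty$, we have $W\cd\chi^2_1$, $\E W^3=O(1)$, $v_{\gamma,n}\to v_\gamma$ and $\var\{(W-v_{\gamma,n})_+\}\to\sigma^2_\gamma$.

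\noindent(iii) If $p\to\infty$ and $\log p=o(n^{1/2})$, then $p^*\Pr(W>b_p+x)\to\lambda(x)$ for each $x\in\mR$.
\end{lemma}

\begin{proof}
Given all the vectors except $\s_j$, the inner product $\s_i^\top\s_j$ has the law of a coordinate of $\s_j$, by rotational invariance. This proves (i). It also shows that $W/n\sim\mathrm{Beta}(\frac12,\frac{n-2}2)$, so $W$ has density
\[
q_n(w)=c_nw^{-1/2}(1-w/n)_+^{(n-4)/2},\qquad w>0.
\]
The last factor tends to $e^{-w/2}$ and is at most $e^{-w/4}$. By dominated convergence, $c_n\to(2\pi)^{-1/2}$ and $W$ converges to $\chi_1^2$ in law with bounded moments of each order. Since the limiting density is positive on $(0,\infty)$, the quantiles converge too, and (ii) follows.

For (iii), let $u=b_p+x$, so that $u\to\infty$ and $u^2=o(n)$. For $z>0$ the ratio
\[
\frac{q_n(u+z)}{q_n(u)}=\Big(1+\frac zu\Big)^{-1/2}\Big(1-\frac z{n-u}\Big)_+^{(n-4)/2}
\]
tends to $e^{-z/2}$ and is at most $e^{-z/4}$. Integrating over $z$ gives
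\[
\Pr(W>u)\sim2q_n(u)\sim2(2\pi u)^{-1/2}e^{-u/2}\sim2p^{-2}\lambda(x).\qedhere
\]
\end{proof}

Thus $W$ is independent of $\s_1$ and of $\s_2$ separately. The next lemma says that it is nearly uncorrelated with products $f(\s_1)f(\s_2)$.

\begin{lemma}\label{mixing}
Let $f:\mS^{n-2}\to\mathbb C$ be bounded and measurable, with $f(-\bu)=f(\bu)$. For any complex function $g$ with $\|g(W)\|_2<\infty$,
\[
\big|\E\{g(W)f(\s_1)f(\s_2)\}-\E\{g(W)\}\E\{f(\s_1)f(\s_2)\}\big|\le\sqrt{\frac2{n-2}}\,\|g(W)\|_2\,\var\{f(\s_1)\}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{one}(i), adding a constant to $f$ changes neither side, so assume $\E f(\s_1)=0$. Put $M_f=\E\{f(\s_1)f(\s_2)\mid W\}$, and note that $\E M_f=0$. By the Cauchy--Schwarz inequality, it suffices to show that $\|M_f\|_2\le\sqrt{2/(n-2)}\,\E|f(\s_1)|^2$.

First let $f$ be real, and scale it so that $\E f(\s_1)^2=1$. Let $\Q$ be an independent, uniformly distributed orthogonal matrix of order $n-1$. For unit vectors $\bu,\bu'$, the number $\E\{f(\Q\bu)f(\Q\bu')\}$ is at most $1$. By invariance and the evenness of $f$, it depends only on $r=|\bu^\top\bu'|$; call it $m(r)$. The pair $(\Q\s_1,\Q\s_2)$ has the same law and the same inner product as $(\s_1,\s_2)$, so $M_f=m(|\s_1^\top\s_2|)$.

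For each $r\in[0,1]$ there are unit vectors $\bu_1,\ldots,\bu_{n-1}\in\mR^{n-1}$ whose pairwise inner products all equal $r$, namely the columns of $\{(1-r){\bf I}+r{\bm 1}{\bm 1}^\top\}^{1/2}$. Therefore
\[
0\le\E\Big\{\sum_{i=1}^{n-1}f(\Q\bu_i)\Big\}^2=(n-1)\{1+(n-2)m(r)\}.
\]
Hence $-1/(n-2)\le M_f\le1$. Since $\E M_f=0$,
\[
0\le\E\Big\{(1-M_f)\Big(M_f+\frac1{n-2}\Big)\Big\}=\frac1{n-2}-\E M_f^2.
\]

For complex $f$, we have $\operatorname{Re}M_f=M_{\operatorname{Re}f}-M_{\operatorname{Im}f}$, so the real case gives $\|\operatorname{Re}M_f\|_2\le\E|f(\s_1)|^2/\sqrt{n-2}$. Replacing $f$ by $e^{-\ii\pi/4}f$ gives the same bound for $\operatorname{Im}M_f$.
\end{proof}

We can now prove \eqref{key}.

\begin{lemma}\label{compare}
Let $h$ be a real measurable function, $\xi_{ij}=h(W_{ij})$, $\xi=\xi_{12}$ and $S=\sum_{i<j}\xi_{ij}$. If $p^*|\E\xi|\le K$ and $p^*\E\xi^2\le K$, then
\[
\big|\E e^{\ii S}-\exp\{p^*\E(e^{\ii\xi}-1)\}\big|\le C_K(n^{-1/2}+p^{-1}),
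\]
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, let $\phi(t)=\E e^{\ii tS}$ and $\psi(t)=p^*\E(e^{\ii t\xi}-1)$. By symmetry among the pairs,
\begin{align}\label{deriv}
\phi'(t)=\ii p^*\E(\xi e^{\ii tS}),\qquad \psi'(t)=\ii p^*\E(\xi e^{\ii t\xi}).
\end{align}
Integrating the derivative of $\phi e^{-\psi}$ gives
\begin{align}\label{ode}
\phi(1)-e^{\psi(1)}=\int_0^1e^{\psi(1)-\psi(t)}\{\phi'(t)-\psi'(t)\phi(t)\}\,\mathrm dt.
\end{align}
Since $|\psi'|\le p^*|\E\xi|+p^*\E\xi^2\le2K$, it suffices to bound $\phi'-\psi'\phi$.

Condition on $\mathcal G=\sigma(\s_3,\ldots,\s_p)$, and write
\[
e^{\ii t(S-\xi)}=e^{\ii tR}f(\s_1)f(\s_2),\qquad
R=\sum_{3\le i<j}\xi_{ij},\qquad
f(\bu)=\exp\Big\{\ii t\sum_{j\ge3}h\big(n(\bu^\top\s_j)^2\big)\Big\}.
\]
Given $\mathcal G$, the number $R$ and the even function $f$ are fixed. The map $z\mapsto e^{\ii tz}$ is $1$-Lipschitz and the $\xi_{1j}$ are pairwise independent, so
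\[
\E[\var\{f(\s_1)\mid\mathcal G\}]\le\var\{f(\s_1)\}\le\var\Big(\sum_{j\ge3}\xi_{1j}\Big)\le\frac{pK}{p^*}.
\]
Apply Lemma \ref{mixing} conditionally on $\mathcal G$ with $g=he^{\ii th}$, multiply the difference in that lemma by $\ii p^*e^{\ii tR}$, and take expectations. By \eqref{deriv},
\[
\big|\phi'(t)-\psi'(t)\E e^{\ii t(S-\xi)}\big|\le p^*\sqrt{\frac2{n-2}}\,\sqrt{\frac K{p^*}}\,\frac{pK}{p^*}\le 3K^{3/2}n^{-1/2}.
\]
Finally, $|\E e^{\ii t(S-\xi)}-\phi(t)|\le\E|\xi|\le\sqrt{K/p^*}$. Inserting these two bounds in \eqref{ode} proves the lemma.
\end{proof}

\subsection{Proof of Theorems \ref{diverging} and \ref{main}}\label{proofmain}

\begin{proof}
Write $k=\lceil\gamma p^*\rceil$, $v=v_{\gamma,n}$ and
\[
\nu(u)=\sum_{i<j}\ind(W_{ij}>u),\qquad
G=\frac1{\sqrt{p^*\sigma_\gamma^2}}\sum_{i<j}\{(W_{ij}-v)_+-\E(W-v)_+\}.
\]

\noindent\textit{Step 1.} We show that $L_\gamma=G+o_p(1)$ as $\min(n,p)\to\infty$. The two sums
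\[
T_k-kv=\sum_{r=1}^k(W_{[r]}-v)\qquad\text{and}\qquad\sum_{i<j}(W_{ij}-v)_+=\sum_{r=1}^{\nu(v)}(W_{[r]}-v)
\]
differ by $|\nu(v)-k|$ terms, and in each of these terms $W_{[r]}$ lies between $v$ and $W_{[k]}$. Since $|k-\gamma p^*|\le1$,
\begin{align}\label{linear}
\sqrt{p^*\sigma_\gamma^2}\,|L_\gamma-G|\le|\nu(v)-k|\,|W_{[k]}-v|+v.
\end{align}
If $\gamma=1$, the right side is almost surely zero. Let $\gamma<1$. Pairwise independence gives $\var\{\nu(u)\}\le p^*$ for every $u$. As $\E\nu(v)=\gamma p^*$, we get $\nu(v)-k=O_p(\sqrt{p^*})$. We also get $\nu(u)/p^*\cp\Pr(\chi_1^2>u)$ for fixed $u$. Taking $u=v_\gamma\pm\varepsilon$ shows that $W_{[k]}\cp v_\gamma$. Since $v\to v_\gamma$, the right side of \eqref{linear} is $o_p(\sqrt{p^*})$.

\medskip
\noindent\textit{Step 2.} We find the joint limit of $G$ and the exceedance counts. Assume the conditions of Theorem \ref{main}. Fix $l\ge1$ and $x_1\ge\cdots\ge x_l$, put $x_0=\infty$ and $\lambda(\infty)=0$, and define
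\begin{align}\label{counts}
J_s=(b_p+x_s,\,b_p+x_{s-1}],\qquad N_s=\sum_{i<j}\ind(W_{ij}\in J_s),\qquad\lambda_s=\lambda(x_s)-\lambda(x_{s-1}).
\end{align}
For fixed real $\theta,\theta_1,\ldots,\theta_l$, the sum $S=\theta G+\sum_s\theta_sN_s$ has the form in Lemma \ref{compare}, with $\xi=\zeta+\eta$ and
\[
\zeta=\theta\,\frac{(W-v)_+-\E(W-v)_+}{\sqrt{p^*\sigma_\gamma^2}},\qquad\eta=\sum_{s=1}^l\theta_s\ind(W\in J_s).
\]
By Lemma \ref{one}, we have $\E\zeta=0$, $p^*\E\zeta^2\to\theta^2$, $\|\zeta\|_3=O(p^{-1})$ and $p^*\Pr(W\in J_s)\to\lambda_s$. Thus Lemma \ref{compare} applies with a fixed $K$. To evaluate its exponent, write
\[
e^{\ii\xi}-1=(e^{\ii\zeta}-1)+(e^{\ii\eta}-1)+(e^{\ii\zeta}-1)(e^{\ii\eta}-1).
\]
Taylor's formula, the disjointness of the $J_s$ and H\"older's inequality give, respectively,
\begin{gather*}
p^*\E(e^{\ii\zeta}-1)\to-\theta^2/2,\qquad p^*\E(e^{\ii\eta}-1)\to\sum_{s=1}^l\lambda_s(e^{\ii\theta_s}-1),\\
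p^*\E|(e^{\ii\zeta}-1)(e^{\ii\eta}-1)|\le p^*\|\zeta\|_3\|\eta\|_{3/2}=O(p^2\cdot p^{-1}\cdot p^{-4/3})\to0.
\end{gather*}
Consequently,
\[
\E\exp\Big(\ii\theta G+\ii\sum_{s=1}^l\theta_sN_s\Big)\to e^{-\theta^2/2}\prod_{s=1}^l\exp\{\lambda_s(e^{\ii\theta_s}-1)\}.
\]
By L\'evy's continuity theorem and Step 1, $(L_\gamma,N_1,\ldots,N_l)$ converges in law to a vector with independent components. The first is standard normal, and the others are Poisson with means $\lambda_1,\ldots,\lambda_l$. With $\eta=0$ the calculation does not use Lemma \ref{one}(iii), so it holds whenever $\min(n,p)\to\infty$. This proves Theorem \ref{diverging}.

\medskip
\noindent\textit{Step 3.} We pass from counts to order statistics, using $\{W_{[s]}\le u\}=\{\nu(u)\le s-1\}$. With $l=1$ and $x_1=x$, the event $\{W_{[s]}-b_p\le x\}$ is $\{N_1\le s-1\}$, whose limiting probability is $H_s(x)$. For $l\ge2$,
\[
\bigcap_{s=1}^l\{W_{[s]}-b_p\le x_s\}=\{N_1=0\}\cap\bigcap_{s=2}^l\{N_2+\cdots+N_s\le s-1\}.
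\]
Summing the Poisson probabilities over the values $l_i$ of $N_i$, and using $\sum_s\lambda_s=\lambda(x_l)$, gives $H(x_1,\ldots,x_l)$. In both cases, intersecting with $\{L_\gamma\le y\}$ multiplies the limit by $\Phi(y)$, by Step 2. This proves Theorem \ref{main}.
\end{proof}

\subsection{Proof of Theorem \ref{fixed}}\label{prooffixed}

For non-Gaussian data, the classical moderate deviation theorem of \cite{Lin61} takes the place of the Beta density. \cite{CJ11} and \cite{ZM26} rely on the same kind of estimate. It states the following. Let $Y_1,Y_2,\ldots$ be i.i.d. with mean zero and variance one, and suppose $\E\exp(c|Y_1|^\alpha)<\infty$ for some $c>0$ and $0<\alpha\le1/2$. Then
\begin{align}\label{linnik}
\Pr\Big(n^{-1/2}\sum_{k=1}^nY_k>z_n\Big)\sim1-\Phi(z_n)\qquad\text{if }z_n\ge0\text{ and }z_n^2=o(n^{\alpha/(2-\alpha)}).
\end{align}

\begin{proof}
Take $\alpha=\min(a,1)/2$, so that $\alpha/(2-\alpha)\ge a/(4+a)$. Each of the centered variables
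\[
Y=Z_{11},\quad Z_{11}^2-1,\quad Z_{11}Z_{12},\quad Z_{11}(Z_{12}\pm Z_{13})
\]
satisfies $|Y|^\alpha\le2(1+\sum_{i\le3}|Z_{1i}|^a)$. Hence \eqref{linnik} applies to the standardized versions of $Y$ and $-Y$ for all $z_n=O(\sqrt{\log p})$. (If $Z_{11}^2=1$ almost surely, the second variable needs no estimate.)

\medskip
\noindent\textit{Step 1.} As in \cite{Jia04}, we replace $W_{ij}$ by $U_{ij}^2$, where $U_{ij}=n^{-1/2}\sum_kZ_{ki}Z_{kj}$. Let $\bar Z_i=n^{-1}\sum_kZ_{ki}$, $\hat\sigma_{ii}=n^{-1}\sum_kZ_{ki}^2-\bar Z_i^2$ and $\delta=\sqrt{(\log p)/n}$. By \eqref{linnik} and union bounds,
\[
\max_i|\bar Z_i|+\max_i|\hat\sigma_{ii}-1|=O_p(\delta),\qquad\max_{i<j}|U_{ij}|=O_p(\sqrt{\log p}).
\]
Now $\sqrt n\hat\rho_{ij}=(U_{ij}-\sqrt n\bar Z_i\bar Z_j)/\sqrt{\hat\sigma_{ii}\hat\sigma_{jj}}$. It follows that $\max_{i<j}|W_{ij}-U_{ij}^2|=O_p(\delta\log p)$, which is $o_p(1)$ because $\log p=o(n^{1/3})$. No order statistic changes by more than this maximum, and the limits in the theorem are continuous. So it suffices to treat the $U_{ij}^2$.

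\medskip
\noindent\textit{Step 2.} We show that the counts have Poisson limits. For $u=b_p+x$, \eqref{linnik} gives
\begin{gather*}
p^*\Pr(U_{12}^2>u)\sim2p^*(2\pi u)^{-1/2}e^{-u/2}\to\lambda(x),\\
\Pr(U_{12}^2>u,\ U_{13}^2>u)\le\sum_\pm\Pr(|U_{12}\pm U_{13}|>2\sqrt u)=O(e^{-u})=O(p^{-4}\log p),
\end{gather*}
where we used $\var(U_{12}\pm U_{13})=2$. With $J_s$ as in \eqref{counts}, set $\xi_{ij}=\sum_s\theta_s\ind(U_{ij}^2\in J_s)$, and define $S$, $R$, $\phi$ and $\psi$ as in Lemma \ref{compare} and its proof. The identities \eqref{deriv} and \eqref{ode} still hold, and $|\psi'|\le p^*\E|\xi_{12}|=O(1)$. Since $R$ is independent of $\xi_{12}$ and $S=R+\xi_{12}+\sum_{j\ge3}(\xi_{1j}+\xi_{2j})$, we have, uniformly in $t\in[0,1]$,
\[
|\phi'(t)-\psi'(t)\E e^{\ii tR}|\le2pp^*\E|\xi_{12}\xi_{13}|\to0,\qquad|\phi(t)-\E e^{\ii tR}|\le2p\,\E|\xi_{12}|\to0.
\]
By \eqref{ode}, $\E e^{\ii S}\to\exp\{\sum_s\lambda_s(e^{\ii\theta_s}-1)\}$. Thus the numbers of $U_{ij}^2$ in $J_1,\ldots,J_l$ converge to independent Poisson variables with means $\lambda_1,\ldots,\lambda_l$. Step 3 of Section \ref{proofmain} completes the proof.
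\end{proof}

\end{document}
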